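Claude

*Autonomous unpublished manuscript*

CONSERVATIVE TUBE FORMULAE FOR SIMULTANEOUS CONFIDENCE BANDS

Abbreviated Title: CONSERVATIVE TUBE FORMULAE

**Abstract**

Consider a simultaneous confidence band around an unbiased linear regression estimate. The errors are independent and normal, and their variance is known or has an independent chi-square estimate. The tube formula for the noncoverage probability is conservative for one predictor, but can fail badly for two. The formula can be written in terms of mean Euler characteristics of random zero sets. We prove that counting connected components instead gives an upper bound at every level, in every dimension and over every compact region. The standardized weights need only be continuous. The bound is Naiman's inequality for curves, and for smooth manifolds it is finite and keeps the leading term of the tube formula. We also prove a lower bound. The one sided forms of both bounds are exact for spherically convex sets.

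These results follow from an inequality for convex cones. A nonnegative, rotation invariant, lower semicontinuous, supermodular functional that is finite on subspaces is at most the combination of conic intrinsic volumes which agrees with it on subspaces. The proof flattens the cone by Brownian motion in the general linear group.

AMS 2020 *subject classifications.* Primary 62F25, 60G15; Secondary 52A22, 52A55, 62G15.
*Key words and phrases.* Convex Cone; Kinematic Formula; Naiman's Inequality; Simultaneous Confidence Regions; Tube Formula.

## 1 Introduction

Let $Y_i=f(x_i)+\epsilon_i$, $i=1,\ldots,n$, where the $\epsilon_i$ are independent $N(0,\sigma^2)$, and let $\hat f(x)=\langle l(x),Y\rangle$ be a linear estimate of $f(x)$. Take a compact region $\mathcal X$ on which $l$ is continuous and nonzero, and put
$$T(x)=l(x)/\|l(x)\|,\qquad \mathcal M=T(\mathcal X)\subset S^{n-1}.$$
If $\hat f$ is unbiased, the band $\hat f(x)\pm c\hat\sigma\|l(x)\|$ misses $f$ somewhere on $\mathcal X$ with probability
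$$\alpha=P\Big\{\max_{u\in\mathcal M}|\langle u,\epsilon\rangle|>c\hat\sigma\Big\}.\tag{1.1}$$
Our concern is to bound $\alpha$ at the value of $c$ that is actually used.

Sun and Loader (1994) approximate (1.1) for $d$ dimensional predictors by the tube formula of Hotelling (1939) and Weyl (1939). They assume that $\mathcal X$ is a rectangle and that $\mathcal M$ is a smooth manifold with positive critical radius. When $d=1$ their approximation is an upper bound for every $c$, by the inequality of Naiman (1986); see also Johnstone and Siegmund (1989).

When $d\ge2$ the justification is asymptotic, with $\mathcal M$ fixed, $\sigma$ known and $c\to\infty$ (Sun, 1993; Takemura and Kuriki, 2002; Taylor, Takemura and Adler, 2005). Sun and Loader's simulations for $d=2$ show conservative coverage. This cannot hold in general: Section 5 gives surfaces satisfying all their assumptions for which a nominal 95% band has coverage near zero.

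Two kinds of nonasymptotic bound are available for $d\ge2$. The first uses local geometry. Naiman (1990) treats spherical polyhedra. Azaïs and Wschebor (2008) and Azaïs and Pham (2014) count local maxima or record points of a smooth field, and their bounds depend on its second derivatives. Lotz (2015) and Basu and Lerario (2023) bound curvature integrals of algebraic sets by their degrees.

The second kind goes back to Vitushkin, who measured a set by the mean numbers of components of its plane sections; see Yomdin and Comte (2004) and Zhang and Kileel (2023). These bounds need no smoothness. However, their constants grow with the ambient dimension, which here is the sample size.

We show that on the sphere such component counts bound the volume of a tube with exactly the constants of Weyl's formula. This holds for every compact set and every radius up to $\pi/2$. Section 2 states the resulting bounds on (1.1), and Section 3 evaluates or bounds their constants. Section 4 proves the underlying inequality, in which an arbitrary convex cone takes the place of the spherical cap. Section 5 contains examples. Equation and table numbers attributed to Sun and Loader refer to their manuscript of December 1992.

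## 2 The Tube Inequality

Suppose that $\nu\hat\sigma^2/\sigma^2\sim\chi^2_\nu$, independently of the process $\langle T(x),\epsilon\rangle$. The case of known $\sigma$ is included as $\nu=\infty$. For $k\ge1$ let
$$Q_k=Q_k(c)=P(F_{k,\nu}>c^2/k),$$
and set $Q_0=Q_{-1}=0$. Thus $Q_k$ is the noncoverage probability of the band of Scheffé (1959) for $k$ parameters. Define positive weights $w_j=Q_{j+1}-Q_{j-1}$. Then $w_0=P(|t_\nu|>c)$, and for $j\ge1$,
$$w_j=\frac{\Gamma(\frac{\nu+j-1}{2})}{\Gamma(\frac\nu2)\Gamma(\frac{j+1}2)}\Big(\frac{c^2}{\nu}\Big)^{(j-1)/2}\Big(1+\frac{c^2}{\nu}\Big)^{-(\nu+j-1)/2}.\tag{2.1}$$
When $\sigma$ is known this becomes $(c^2/2)^{(j-1)/2}e^{-c^2/2}/\Gamma(\frac{j+1}2)$.

Let $g_1,g_2,\ldots$ be independent standard normal vectors in $\mathbb R^n$. Set $\mathcal M_0=\mathcal M$ and
$$\mathcal M_j=\{u\in\mathcal M:\langle u,g_1\rangle=\cdots=\langle u,g_j\rangle=0\}.$$
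In regression terms, $\mathcal M_j$ is the image under $T$ of the set on which $j$ independent fits to pure noise all vanish. Write $b(A)$ for the number of connected components of a compact set $A$, with $b(\emptyset)=0$. Define
$$N_j=E\,b(\mathcal M_j),\qquad U_j=P(\mathcal M_j\ne\emptyset),\qquad \tau=\min\{j:\mathcal M_j=\emptyset\}.$$
None of these depends on $c$ or $\nu$. The value $N_j=\infty$ is allowed.

**Theorem 1** *For every nonempty compact $\mathcal M\subset S^{n-1}$ and every $c>0$,*
$$\frac12\sum_{j=0}^{n-1}U_jw_j\ \le\ P\Big\{\max_{u\in\mathcal M}\langle u,\epsilon\rangle>c\hat\sigma\Big\}\ \le\ \frac12\sum_{j=0}^{n-1}N_jw_j.\tag{2.2}$$
*The two sided probability (1.1) satisfies*
$$E\,Q_\tau(c)\ \le\ \alpha\ \le\ \sum_{j=0}^{n-1}N_jw_j.\tag{2.3}$$
*Both inequalities in (2.2) are equalities if $\mathcal M$ is the intersection of the sphere with a convex cone containing no line. The first inequality in (2.3) is an equality if $\mathcal M\cup-\mathcal M$ is a great subsphere.*

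The proof is given in Section 4. By the equality case, no single weight in the upper bound of (2.2) can be reduced.

To compare Theorem 1 with the tube formula, call the problem *regular* if $\mathcal X$ is a rectangle in $\mathbb R^d$ and $T$ is a one to one $C^2$ map with injective derivative. Let $\kappa_0$ be the volume of $\mathcal M$ and $\zeta_0$ the volume of its boundary. Almost surely $\mathcal M_{d-1}$ is a finite union of arcs and closed curves. Let $\gamma$ be the expected number of closed curves. With $A_k=2\pi^{k/2}/\Gamma(k/2)$, we show in Section 3 that every $N_j$ is finite and
$$N_0=1,\qquad N_{d-1}=\frac{\zeta_0}{A_d}+\gamma,\qquad N_d=\frac{2\kappa_0}{A_{d+1}},\qquad N_j=0\quad(j>d).\tag{2.4}$$
The next three propositions follow by substituting (2.4) in (2.3). The first is due to Naiman (1986).

**Proposition 1 (One dimensional)** *In a regular problem with $d=1$, for all $c>0$,*
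$$\alpha\le\frac{\kappa_0}{\pi}\Big(1+\frac{c^2}\nu\Big)^{-\nu/2}+P(|t_\nu|>c).$$

**Proposition 2 (Two dimensional)** *In a regular problem with $d=2$, for all $c>0$,*
$$\alpha\le\frac{\kappa_0}{\pi^{3/2}}\frac{\Gamma(\frac{\nu+1}2)}{\Gamma(\frac\nu2)}\frac{c}{\sqrt\nu}\Big(1+\frac{c^2}\nu\Big)^{-(\nu+1)/2}+\Big(\frac{\zeta_0}{2\pi}+\gamma\Big)\Big(1+\frac{c^2}\nu\Big)^{-\nu/2}+P(|t_\nu|>c).\tag{2.5}$$

This is Sun and Loader's approximation for surfaces, with $\zeta_0$ increased by $2\pi\gamma$.

**Proposition 3 (d dimensional)** *In a regular problem, for all $c>0$,*
$$\alpha\le\frac{2\kappa_0}{A_{d+1}}Q_{d+1}+\Big(\frac{\zeta_0}{A_d}+\gamma\Big)Q_d+\sum_{j=0}^{d-2}(N_j-N_{j+2})Q_{j+1}.\tag{2.6}$$

Apart from $\gamma$, the first two terms are those of Sun and Loader's Proposition 3. Under their assumptions, with $\sigma$ known, the ratio of the two sides of (2.6) therefore tends to one as $c\to\infty$. The guarantee has a price: if $\gamma>0$, the relative excess is of order $1/c$.

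For such manifolds the complete tube formula is the right side of (2.3) with $N_j$ replaced by the mean Euler characteristic of $\mathcal M_j$. This is a form of the spherical kinematic formula; see Fu (1990) and Takemura and Kuriki (2002). We do not use this fact, but it explains the correction. A closed curve has Euler characteristic zero, and Theorem 1 counts it as one.

The lower bound in (2.3) says that $\max_{\mathcal M}\langle u,g_1\rangle^2$ is stochastically larger than a chi-square variable with a random number $\tau$ of degrees of freedom. In particular,
$$E\tau\le E\max_{u\in\mathcal M}\langle u,g_1\rangle^2 .$$
Gordon (1988) showed that the Gaussian width of a set controls the number of random equations needed to exclude it. Exact relations are known for convex cones (Amelunxen, Lotz, McCoy and Tropp, 2014). The lower bounds in Theorem 1 apply to every compact set and have cases of equality.

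Finally, suppose $\sigma$ is known and the bias of $\hat f(x)$ is at most $\delta\sigma\|l(x)\|$ in absolute value, with $\delta<c$. The triangle inequality shows that the upper bounds remain valid with $c-\delta$ in place of $c$.

## 3 Computation of Constants

Put $Z_i(x)=\langle T(x),g_i\rangle$, and let $\mathcal X_j$ be the set of common zeros of $Z_1,\ldots,Z_j$ in $\mathcal X$. Since $\mathcal M_j=T(\mathcal X_j)$, we always have $b(\mathcal M_j)\le b(\mathcal X_j)$. Components may therefore be counted in the predictor space.

Consider a regular problem. By Crofton's formula, a $k$ dimensional submanifold of the sphere with volume $v$ meets a random subspace of codimension $k$ in $2v/A_{k+1}$ points on average (Edelman and Kostlan, 1995). It almost surely misses a random subspace of higher codimension. This gives $N_j$ for $j\ge d$.

By the transversality theorem, $\mathcal M_{d-1}$ is almost surely a compact one dimensional manifold whose endpoints are its points on $\partial\mathcal M$. The mean number of endpoints is $2\zeta_0/A_d$, and each arc has two. This proves (2.4).

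To see that the other $N_j$ are finite, split $\mathcal X_j$ into finitely many disjoint nonempty compact pieces. On each piece $Z_{j+1}$ has a maximum, at a point $x$ in the relative interior of some face $\Phi$ of $\mathcal X$. We count $\mathcal X$ itself as a face. By the multiplier rule there is a unit vector $a\in\mathbb R^{j+1}$ such that
$$\langle T(x),g_i\rangle=0\quad(i\le j),\qquad \sum_{i=1}^{j+1}a_i\langle\partial_rT(x),g_i\rangle=0\tag{3.1}$$
for each coordinate direction $r$ of $\Phi$.

For fixed $(x,a)$, these are $j+\dim\Phi$ independent linear conditions on $g=(g_1,\ldots,g_{j+1})$, because $T(x)$ and the $\partial_rT(x)$ are linearly independent. The solutions $(x,a,g)$ thus form a $C^1$ vector bundle over the compact set $\Phi\times S^j$, of total dimension $(j+1)n$. The projection $(x,a,g)\mapsto g$ has Jacobian bounded by a polynomial in $\|g\|$. By the area formula, the expected number of solutions $(x,a)$ of (3.1) is finite. Summing over faces gives $N_j<\infty$.

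In general $\gamma$ and the lower constants must be bounded or simulated. A simulation involves no rare events and serves for all $c$ and $\nu$. For polynomial regression there is a bound that is free of the design.

**Proposition 4** *Suppose $\mathcal X$ is a rectangle in $\mathbb R^d$, and each $l_i(x)$ is a polynomial of degree at most $k$, where $k\ge1$. Then for all $c>0$,*
$$\alpha\le(2k+1)^d\,(Q_d+Q_{d+1}).\tag{3.2}$$

Proof: The set $\mathcal X_j$ is the intersection of $\mathcal X$ with a real algebraic set $W$ defined by equations of degree at most $k$. We argue as in Warren (1968). Given a component of $\mathcal X_j$, take a face $\Phi$ of least dimension that meets it. The component misses the relative boundary of $\Phi$, so it contains a whole component of the intersection of $W$ with the affine hull of $\Phi$.

If $\dim\Phi=i\ge1$, that intersection has at most $k(2k-1)^{i-1}\le(2k-1)^i$ components (Milnor, 1964). Hence
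$$b(\mathcal X_j)\le\sum_{i=0}^d\binom di2^{d-i}(2k-1)^i=(2k+1)^d.$$
Since $T$ is smooth, $N_j=0$ for $j>d$. Finally, $w_0+\cdots+w_d=Q_d+Q_{d+1}$. □

For known $\sigma$, fixed $d$ and a fixed confidence level, (3.2) gives a valid band with $c^2\sim2d\log k$ as $k\to\infty$. Scheffé's method requires $c^2\sim k^d/d!$.

## 4 An Inequality for Convex Cones

In this section a *cone* is a closed convex cone in $\mathbb R^n$. We write $K_r\to K$ if every point of $K$ is a limit of points $z_r\in K_r$, and every cluster point of such a sequence lies in $K$. The relative interior of $K$ is $\operatorname{ri}K$. We often use the following fact: if $K$ is not a subspace and $y\in\operatorname{ri}K$, then $-y\notin K$, and in particular $y\ne0$.

Let $O$ be a Haar distributed orthogonal matrix. Let $L_k$ be the span of the first $k$ coordinate vectors $e_1,\ldots,e_k$, and let $H_k=\{z\in L_k:z_k\ge0\}$. Any rotation of $H_k$ is called a *half-subspace*. Put
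$$q_k(K)=P(OK\cap L_k\ne\{0\}),\qquad 0\le k\le n.$$

A function $F$ from cones to $[0,\infty]$ is *admissible* if it satisfies the following conditions:

- $F$ is invariant under orthogonal maps and finite on subspaces.
- $F(K)\le\liminf F(K_r)$ whenever $K_r\to K$.
- $F$ is supermodular: whenever $K\cup K'$ is convex,
$$F(K)+F(K')\le F(K\cup K')+F(K\cap K').\tag{4.1}$$

For a cone $K$ that is not a subspace, define
$$h(K)=\sum_{k=1}^n\{q_k(K)-q_{k-1}(K)\}\,F(H_{n-k+1}).\tag{4.2}$$
We shall prove that $F\le h$. The plane illustrates the statement.

Example: Let $n=2$, and let $\psi(\theta)$ be the value of $F$ on a wedge of angle $\theta\in[0,\pi]$. Applying (4.1) to a wedge and a slightly rotated copy gives $2\psi(\theta)\le\psi(\theta-s)+\psi(\theta+s)$. Hence $\psi$ is convex, and
$$\psi(\theta)\le(\theta/\pi)\psi(\pi)+(1-\theta/\pi)\psi(0).$$
The right side is (4.2), since $q_1=\theta/\pi$.

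In higher dimensions the union of a cone and a rotated copy is seldom convex, so this argument fails. Instead we deform the cone by random linear maps. Lemma 3 shows that $F$ increases in mean, and Lemma 4 identifies the limit. Two lemmas on random rotations come first.

**Lemma 1** *Let $A\subset S^{n-1}$ be compact and let $K$ be a cone. Almost surely, if $A$ meets $OK$ then it meets $O(\operatorname{ri}K)$.*

Proof: Write $O=O_1O_2$, where $O_1$ is Haar distributed and $O_2$ is an independent Haar distributed orthogonal map of the span of $K$. Conditioning on $O_1$ reduces the claim to the case where $K$ has interior points. It is then trivial in dimensions zero and one.

In higher dimensions let $\Omega$ be the exceptional set of orthogonal matrices. Take $R\in\Omega$ and $u\in A\cap RK$. Every $R'$ with $R'^{-1}u\in\operatorname{int}K$ lies outside $\Omega$. By convexity, $\operatorname{int}K$ has positive lower density on the sphere at $R^{-1}u$. The map $R'\mapsto R'^{-1}u$ is a submersion, so $R$ is not a density point of $\Omega$. By Lebesgue's density theorem, $\Omega$ is null. □

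**Lemma 2** *For compact $A\subset S^{n-1}$, the function $K\mapsto P(A\cap OK\ne\emptyset)$ is continuous, and $K\mapsto E\,b(A\cap OK)$ is lower semicontinuous.*

Proof: Let $K_r\to K$. We first show that
$$1\{A\cap OK_r\ne\emptyset\}\to1\{A\cap OK\ne\emptyset\}\quad\text{in probability.}\tag{4.3}$$
If $A$ misses $OK$, it misses $OK_r$ for large $r$, by compactness.

For the converse, cover $S^{n-1}\cap\operatorname{ri}K$ by countably many compact sets $D$. Choose each $D$ inside the relative interior of a cone $\Delta\subset K$ generated by a basis of the span of $K$. Approximating this basis by points of $K_r$ gives cones $\Delta_r\subset K_r$. There are orthogonal maps $R_r\to I$ taking the span of $\Delta$ to that of $\Delta_r$, and $R_rD\subset\Delta_r$ for large $r$. Translation is continuous in $L^1$ of the orthogonal group, so
$$P(A\cap OD\ne\emptyset,\ A\cap OR_rD=\emptyset)\to0.$$
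With Lemma 1, this proves (4.3) and the first assertion.

Let $\mathcal U$ be the countable family of finite unions of open balls with rational centers and radii. A compact set has at least $k\ge1$ components if and only if it is covered by $k$ members of $\mathcal U$ whose closures are disjoint and each meet the set. In particular $b(A\cap OK)$ is measurable.

Any subsequence has a further subsequence along which (4.3) holds almost surely for all the sets $A\cap\bar U$, $U\in\mathcal U$. A cover of $A\cap OK$ as above then also serves for $A\cap OK_r$, for large $r$. Along this subsequence $b(A\cap OK)\le\liminf b(A\cap OK_r)$ almost surely, and Fatou's lemma applies. □

Taking $A=L_k\cap S^{n-1}$ shows that each $q_k$ is continuous.

From now on $F$ is admissible. If a hyperplane through the origin cuts $C$ into $C^+$ and $C^-$, with common part $C^0$, then $F(C^+)\le F(C)+F(C^0)$. By induction, a cone $C$ cut from a subspace by $m$ linear inequalities satisfies
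$$F(C)\le2^m\max_kF(L_k).\tag{4.4}$$
In particular $h$ is finite and continuous.

Fix $m\ge1$. Let $\mathcal V$ be the open set of $m\times n$ matrices $V$ for which $Vz>0$, coordinatewise, has a solution. For $V\in\mathcal V$ put
$$K(V)=\{z:Vz\ge0\},\qquad\varphi(V)=F(K(V)).$$
The cone $K(V)$ is not a subspace. The strict solutions are dense in it, so it depends continuously on $V$. Hence $\varphi$ is lower semicontinuous, and it is bounded by (4.4).

Let $B_t$ be an $n\times n$ matrix of independent standard Brownian motions. Define invertible matrices $G_t$ by the Itô equation
$$dG_t=G_t\,dB_t,\qquad G_0=I.$$

**Lemma 3** *Let $\eta$ be a smooth probability density with compact support in $\mathcal V$. For every $t\ge0$,*
$$\int\varphi(V)\eta(V)\,dV\le E\int\varphi(VG_t)\eta(V)\,dV.\tag{4.5}$$

Proof: For an $m\times m$ matrix $J$ near the identity and an invertible $n\times n$ matrix $G$, put
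$$\Psi(J,G)=\int\varphi(JVG)\eta(V)\,dV,\qquad u(G)=\Psi(I,G).$$
A change of variables moves $J$ and $G$ onto $\eta$, so $\Psi$ is smooth. Let $E_{ij}$ denote the matrix units, and let $u'$ and $u''$ be the first and second derivatives of $u$ at $I$. We claim that
$$\sum_{i,j=1}^nu''(E_{ij},E_{ji})=\sum_{a,b=1}^m\frac{\partial^2}{\partial s\,\partial s'}\Psi(I+sE_{ab}+s'E_{ba},I)\Big|_{s=s'=0}.\tag{4.6}$$
If $\varphi$ were smooth, the chain rule would show that both sides equal
$$\int\sum_{a,b,i,j}V_{bi}V_{aj}\frac{\partial^2\varphi}{\partial V_{ai}\partial V_{bj}}\,\eta(V)\,dV.$$
After the change of variables, each side of (4.6) is the integral of $\varphi$ against a fixed smooth function of compact support. The identity therefore holds for all bounded measurable $\varphi$.

The terms with $a=b$ on the right of (4.6) vanish, because rescaling a row of $V$ does not change $K(V)$. For $a\ne b$ and small $s,s'\ge0$, let
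$$K_{s,s'}=K((I+sE_{ab}+s'E_{ba})V).$$
If $y=Vz$, this cone is obtained by replacing the constraints $y_a\ge0$, $y_b\ge0$ with $y_a+sy_b\ge0$, $y_b+s'y_a\ge0$. Inspection of the $(y_a,y_b)$ plane gives
$$K_{s,0}\cup K_{0,s'}=K_{s,s'},\qquad K_{s,0}\cap K_{0,s'}=K_{0,0}.$$
By (4.1) the mixed second difference of $F(K_{s,s'})$ is nonnegative. Thus both sides of (4.6) are nonnegative.

We now use rotation invariance. For $X_{ij}=E_{ij}-E_{ji}$, the function $s\mapsto u(\exp(sX_{ij}))$ is constant, so
$$u''(X_{ij},X_{ij})+u'(X_{ij}^2)=0.$$
Sum over $i<j$. We have $\sum_{i<j}X_{ij}^2=-(n-1)I$, and $u'(I)=0$ because $u(sI)$ is constant for $s>0$. The first derivatives drop out, leaving
$$\sum_{i,j}u''(E_{ij},E_{ij})=\sum_{i,j}u''(E_{ij},E_{ji})\ge0.\tag{4.7}$$

For any invertible $G_*$, the function $G\mapsto u(G_*G)$ has the same form as $u$, with $\eta$ replaced by the density of $VG_*$. So (4.7) holds for this function too. By Itô's formula, $u(G_t)$ has nonnegative drift. Since $u$ is bounded, $u(G_t)$ is a submartingale, and (4.5) follows. □

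The singular values $\lambda_1(t)\ge\cdots\ge\lambda_n(t)$ of $G_t$ satisfy
$$t^{-1}\log\lambda_k(t)\to(n-2k)/2\quad\text{almost surely.}\tag{4.8}$$
This is classical; see Newman (1986) and Norris, Rogers and Williams (1986). Briefly, Itô's formula shows that the logarithm of the volume spanned by any $k$ rows of $G_t$ is a Brownian motion with drift $k(n-k-1)/2$. By the Cauchy–Binet formula, the largest of these volumes is within constant factors of $\lambda_1\cdots\lambda_k$.

For a positive diagonal matrix $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_n)$, define
$$F_\Lambda(C)=E\,F(\Lambda^{-1}OC).$$
This function also satisfies (4.1). We write $\Lambda\to\infty$ when $\lambda_i/\lambda_{i+1}\to\infty$ for every $i<n$.

**Lemma 4** *If $C$ is a polyhedral cone and not a subspace, then $F_\Lambda(C)\to h(C)$ as $\Lambda\to\infty$.*

Proof: Let $k=k(C)$ be the least index with $OC\cap L_k\ne\{0\}$. Then $h(C)=E\,F(H_{n-k+1})$. We first show that $\Lambda^{-1}OC$ almost surely converges to a half-subspace of dimension $n-k+1$.

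By Lemma 1, almost surely $L_k$ contains a point $y^*\in\operatorname{ri}(OC)$. Its $k$th coordinate is nonzero. Reflecting that coordinate if necessary, we take $y_k^*=1$. The span of $OC$ is almost surely in general position with respect to all the $L_i$. Since it meets $L_k$ nontrivially, its sum with $L_{k-1}$ is $\mathbb R^n$.

Let $\Pi$ be the projection that sets the first $k-1$ coordinates to zero. Because $OC\cap L_{k-1}=\{0\}$, there is a constant $a$ with
$$\|y\|\le a\|\Pi y\|,\qquad y\in OC.\tag{4.9}$$
Hence $\Pi OC$ is a closed cone. It spans $L_{k-1}^\perp$ and has $e_k=\Pi y^*$ in its relative interior. It does not contain $-e_k$, since $\Pi y=-e_k$ with $y\in OC$ would force $y=-y^*$. By separation there are constants $\beta_i$ with
$$y_k+\sum_{i>k}\beta_iy_i\ge0,\qquad y\in OC.\tag{4.10}$$

For $z=\Lambda^{-1}y$ with $y\in OC$, and decreasing $\lambda_i$, (4.9) and (4.10) give
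$$|z_i|\le a\frac{\lambda_k}{\lambda_i}\|z\|\quad(i<k),\qquad z_k\ge-\sum_{i>k}|\beta_i|\frac{\lambda_i}{\lambda_k}\|z\|.$$
Every cluster point therefore lies in $H=\{z_1=\cdots=z_{k-1}=0,\ z_k\ge0\}$.

Conversely, take $z\in H$ with $z_k>0$. Then $\Lambda z/\lambda_k\to z_ke_k$, so eventually $\Lambda z=\Pi y$ for some $y\in OC$. By (4.9), $\Lambda^{-1}y\to z$. Thus $\Lambda^{-1}OC\to H$. Lower semicontinuity and Fatou's lemma give
$$\liminf F_\Lambda(C)\ge h(C).\tag{4.11}$$

We prove the reverse inequality by induction on the number $p$ of facets of $C$. If $p=1$, then $C$ and all its invertible linear images are half-subspaces of the same dimension. Also $k=n-\dim C+1$ almost surely. Hence $F_\Lambda(C)=F(C)=h(C)$.

If $p\ge2$, describe $C$ within its span by $p$ inequalities, and drop one to obtain a cone $D$. The hyperplane of the dropped inequality cuts $D$ into $D^+=C$ and $D^-$, with common part $D^0$. The cone $D$ is not a subspace. Neither are $D^+$, $D^-$ and $D^0$, since each meets $\operatorname{ri}D$. Both $D$ and $D^0$ have fewer than $p$ facets.

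Almost surely,
$$k(D)=\min\{k(D^+),k(D^-)\},\qquad k(D^0)=\max\{k(D^+),k(D^-)\}.$$
Only the second identity needs an argument. If $L_i$ meets both $OD^+$ and $OD^-$ nontrivially, then by Lemma 1 it meets their relative interiors. The segment joining two such points lies in $\operatorname{ri}(OD)$, so it avoids the origin, and it crosses $OD^0$.

It follows that $h(D^+)+h(D^-)=h(D)+h(D^0)$. Now use (4.1), the induction hypothesis for $D$ and $D^0$, and (4.11) for $D^-$:
$$\limsup F_\Lambda(C)\le h(D)+h(D^0)-h(D^-)=h(C).\qquad\square$$

For a cone $K$ that is not a subspace, set $q_{-1}=0$, $q_{n+1}=1$ and
$$v_{n-j}(K)=\tfrac12\{q_{j+1}(K)-q_{j-1}(K)\},\qquad0\le j\le n.$$
These numbers are nonnegative and sum to one. By the conic Crofton formula they are the conic intrinsic volumes of $K$ (Schneider and Weil, 2008, Section 6.5).

**Theorem 2** *If $F$ is admissible and the cone $K$ is not a subspace, then*
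$$F(K)\le h(K)\le\sum_{j=0}^nv_j(K)F(L_j).\tag{4.12}$$

Proof: Take $O$ independent of $G_t$. The matrices $G_t$ and $OG_tO^T$ have the same distribution, and $\varphi$ is invariant under orthogonal factors on the right. Hence $E\varphi(VG_t)=E\varphi(VOG_t)$. Write $G_t=O_1\Lambda_tO_2$ for the singular value decomposition. Then $OO_1$ is Haar distributed and independent of $\Lambda_t$. Since $K(VG)=G^{-1}K(V)$, we obtain
$$E\varphi(VG_t)=E\,F_{\Lambda_t}(K(V)).$$

By (4.8), $\Lambda_t\to\infty$ almost surely. Lemma 3, Lemma 4 and bounded convergence give
$$\int\varphi(V)\eta(V)\,dV\le\int h(K(V))\eta(V)\,dV.$$
Let the support of $\eta$ shrink to a point. Since $\varphi$ is lower semicontinuous and $h$ is continuous, $F(K(V))\le h(K(V))$ for every $V\in\mathcal V$.

For general $K$, choose a sequence $a_1,a_2,\ldots$ dense in the relative interior of the dual cone $\{a:\langle a,z\rangle\ge0\text{ on }K\}$. The dual cone is not a subspace, so the convex hull of $a_1,\ldots,a_m$ misses the origin. By separation, the matrix $V_m$ with these rows admits a solution of $V_mz>0$. The cones $K(V_m)$ decrease to $K$, and so
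$$F(K)\le\liminf F(K(V_m))\le\lim h(K(V_m))=h(K).$$

Finally, (4.1) gives $2F(H_k)\le F(L_k)+F(L_{k-1})$. Substituting this in (4.2) proves the second inequality. □

For a subspace, the outer members of (4.12) agree by the usual definition of its intrinsic volumes.

The proof treats $F$ as a subharmonic function on the space of ellipsoids, with flags of subspaces as boundary points. This view of the boundary comes from the Poisson formula of Furstenberg (1963). Identity (4.6) is the classical agreement of the quadratic Casimir operators of two commuting matrix actions.

If an invariant $F$ is continuous and satisfies (4.1) with equality, Theorem 2 applies to a large constant plus or minus $F$, and (4.12) becomes an identity. That identity is the conic analogue of Hadwiger's characterization theorem; see Schneider and Weil (2008) for the problem. We claim no priority for this additive case.

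**Corollary 1** *Let $\mathcal M\subset S^{n-1}$ be compact and let $K$ be a cone that is not a subspace. Then*
$$\sum_{j=0}^{n-1}v_{n-j}(K)U_j\le P(\mathcal M\cap OK\ne\emptyset)\le E\,b(\mathcal M\cap OK).$$
*If every $N_j$ is finite, then also*
$$E\,b(\mathcal M\cap OK)\le\sum_{j=0}^{n-1}v_{n-j}(K)N_j.$$

Proof: The indicator that $\mathcal M$ misses a set satisfies (4.1). By Lemma 2, $F(K)=P(\mathcal M\cap OK=\emptyset)$ is admissible. Since $F(L_{n-j})=1-U_j$ and $U_n=0$, Theorem 2 gives the first inequality. The second is immediate.

For a compact set $A$, the number $b(A)$ is the dimension of the space $\mathcal H(A)$ of locally constant real functions on $A$, with the same convention for infinity. For compact $A$ and $A'$, consider the map
$$\mathcal H(A)\oplus\mathcal H(A')\to\mathcal H(A\cap A')$$
which takes the difference of the restrictions. Its kernel is isomorphic to $\mathcal H(A\cup A')$. Therefore
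$$b(A)+b(A')\le b(A\cup A')+b(A\cap A').$$
With Lemma 2, this shows that $F(K)=E\,b(\mathcal M\cap OK)$ is admissible when the $N_j$ are finite. Apply Theorem 2, noting that $F(L_{n-j})=N_j$ and $N_n=0$. □

If $K$ is a circular cone with half-angle $\theta\le\pi/2$, the probability in Corollary 1 is the normalized volume of the tube of radius $\theta$ around $\mathcal M$.

Proof of Theorem 1: Only the joint distribution of $\hat\sigma$ and the process matters, so we may take $\hat\sigma$ independent of $\epsilon$. For the upper bounds we may assume the $N_j$ finite, since the $w_j$ are positive. The random cone
$$K=\{z:\langle z,\epsilon\rangle\ge c\hat\sigma\|z\|\}$$
has a rotation invariant distribution. It is either $\{0\}$ or not a subspace, and it meets $\mathcal M$ exactly when $\max_{\mathcal M}\langle u,\epsilon\rangle\ge c\hat\sigma$.

The cone $K$ meets $L_k$ nontrivially exactly when $\epsilon_1^2+\cdots+\epsilon_k^2\ge c^2\hat\sigma^2$. Hence $Eq_k(K)=Q_k$ for $0\le k\le n$. Apply Corollary 1 conditionally on $K$, with the weights written as $(q_{j+1}-q_{j-1})/2$. All terms vanish when $K=\{0\}$. Taking expectations gives (2.2). The bounds are continuous in $c$, so it does not matter whether the event is defined by a strict inequality.

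The upper bound in (2.3) follows by symmetry. For the lower bound, apply the first inequality in (4.12) to the probability that $\mathcal M\cup-\mathcal M$ misses $OK$. This symmetric set meets $OH_{n-k+1}$ exactly when $\mathcal M$ meets $OL_{n-k+1}$, which has probability $U_{k-1}=P(\tau\ge k)$. Thus
$$\alpha\ge\sum_{k=1}^n(Q_k-Q_{k-1})P(\tau\ge k)=EQ_\tau.$$

If $\mathcal M$ is cut from the sphere by a convex cone containing no line, each $\mathcal M_j$ is empty or connected, so $N_j=U_j$. If $\mathcal M\cup-\mathcal M$ is a great subsphere of dimension $d$, then $\tau=d+1$ almost surely and $\alpha=Q_{d+1}$. □

## 5 Examples

We first show that some correction to the two dimensional formula is needed. Let $\sigma$ be known and $n\ge4$. Draw a smooth simple arc through $e_1,\ldots,e_n$ in the open hemisphere $\{\sum u_i>0\}$. Thicken it to a thin three dimensional tube with rounded ends. Remove a tiny patch from the surface of this tube, so that the remainder $\mathcal M$ is a smooth image of a square.

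This surface satisfies the assumptions of Sun and Loader. As the tube and patch shrink, $\kappa_0$ and $\zeta_0$ tend to zero, so their approximation tends to $Q_1(c)$. But $\mathcal M$ approaches every $e_i$, so
$$\liminf\alpha\ge1-\{1-Q_1(c)\}^n.$$
For large $n$, a nominal 95% band thus has coverage as close to zero as we please. By Proposition 2, the single term involving $\gamma$ is enough to repair the formula.

In some standard models the correction vanishes. Consider least squares fitting of
$$\beta_0+\beta_1x_1+\beta_2x_2+\beta_{12}x_1x_2$$
over a rectangle, with any design of full rank. Every fitted surface is harmonic, so by the maximum principle its zero set almost surely contains no closed curve. Hence $\gamma=0$, and Sun and Loader's formula is conservative as it stands, for every $c$ and $\nu$.

Our last example is the bivariate quadratic regression on a $10\times10$ grid in Sun and Loader's Tables 2 and 3. They report $\kappa_0=9.6092$, $\zeta_0=9.9055$ and $\nu=94$. Their nominal 95% critical value is $c=3.1418$, with simulated coverage 0.9526.

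The zero set of a nonzero quadratic contains at most one closed curve, and contains one only if the coefficients of $x_1^2$ and $x_2^2$ have the same sign. On a product grid, the estimates of these coefficients from pure noise are independent centered normal variables. Hence $\gamma\le1/2$.

Using the reported constants, (2.5) gives $\alpha\le0.055$ at $c=3.1418$, and $\alpha<0.05$ at $c=3.18$. Even with this crude bound on $\gamma$, a guarantee of 95% coverage widens the band by only about 1.2%. Scheffé's method requires $c=3.63$.
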